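# Accurate Fractional Interpolants Do Not Forget Their Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Fractional Interpolants (GFI) replace Type I fractional Brownian motion (fBM) by ε-MA-fBM, a Markovian approximation with $L^2$-optimal coefficients. Sampling starts from a Gaussian prior, which presumes that the terminal augmented state has forgotten the data. We determine how much this state can forget at approximation error $\mathcal E$. For every Hurst index $H\ne1/2$, the largest possible variance of the noise that still hides the data is asymptotic to $\Lambda\,(2\pi/\log(1/\mathcal E))^{2H+2\nu}$. Here $\Lambda$ is explicit and $\nu$ describes how the schedule starts. The maximum ranges over all state dimensions, real or complex rates, and coefficients. With $K$ auxiliary processes, the prior loss of GFI grows like $K^{1+H}$ for the variance preserving schedule and like $K$ for the flow matching schedule. The forward process converges, while the sampler with the exact score collapses onto the data points of least norm. A closed-form change of the coefficients removes this degeneration and attains the best limit possible for a time-homogeneous approximation.

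## 1 Introduction

A score-based model (Song et al., 2021) can start from noise because its forward process erases the data. In GFI (Anonymous, 2027), the forward process is driven by a linear combination of a Brownian motion, several Ornstein–Uhlenbeck (OU) processes, and the terminal value $\varepsilon$ of an fBM. These variables are appended to the state, which makes it Markovian and allows it to be reversed.

The auxiliary variables also record the noise that was added, and whatever they record can be subtracted. GFI uses the approximation error to choose its coefficients and the prior loss to choose its Hurst index, but does not relate the two. We ask: *how much can the augmented state forget if the approximation error is at most $\mathcal E$?*

Our contributions are:

- We answer this question asymptotically, including the constant (Theorem 1). For the variance preserving schedule, storing $\varepsilon$ costs two further powers of $\log(1/\mathcal E)$.
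- We find the exact growth of the prior loss on the geometric grids of GFI (Theorem 2) and show that its sampler collapses (Corollary 1).
- We give reflected coefficients for the same OU processes whose prior loss stays bounded (Theorem 3), and show that their limit is optimal (Proposition 2).

## 2 Related work

**Fractional diffusion models.** Nobis et al. (2024) introduced diffusion models driven by Markov-approximate fBM and asked how the reverse model behaves as $K\to\infty$. Han (2026) and Knochenhauer (2026) reduce such models to Brownian ones with an effective noise schedule. Han also analyzes the small-time singularity of this schedule. Knochenhauer, whose work is closest to ours, computes the schedule for genuine fBM and gives a criterion for a Markovian model to be degenerate. We optimize the terminal value of the effective schedule over all approximations of a given accuracy. Its limit is zero, although its value for genuine fBM is positive.

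**Approximation by exponentials.** OU representations and approximations of fBM are developed by Carmona & Coutin (1998), Harms & Stefanovits (2019), Bayer & Breneis (2023) and Daems et al. (2024). Lower bounds on the number of exponentials for power-law kernels appear in Song (2026) and Darrow (2026). François et al. (2025) bound how well a recurrence of a given size can recall a past input. Our bound runs in the other direction: accuracy forces recall, whatever the size. Our Lemma 2 combines a squared Blaschke test function with Jensen's inequality, a device also used by Darrow (2026, Theorem 3.1). Lemma 5 uses the standard logarithmic trapezoidal rule (Trefethen & Weideman, 2014; McLean, 2018).

**Stochastic realization.** A rational spectral density has many Markovian realizations, and reflecting the zeros of a spectral factor moves between them (Lindquist & Picci, 2015). Section 5 applies this classical idea.

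## 3 Preliminaries

**Fractional Brownian motion and its lifts.** Fix $H\in(0,1)\setminus\{1/2\}$, and put $\alpha=H-\frac12$ and $a=\sqrt{\Gamma(2H+1)\sin\pi H}$. For a two-sided Brownian motion $B$, Type I fBM (Mandelbrot & Van Ness, 1968) and its terminal value are
$$B_H(t)=\frac{a}{\Gamma(\alpha+1)}\int\big[(t-s)_+^\alpha-(-s)_+^\alpha\big]\,dB(s),\qquad \varepsilon=B_H(1).$$

**Definition 1 (Lift).** Let $A$ be a real $K\times K$ matrix whose eigenvalues have positive real part, and let $b\in\mathbb R^K$. For real coefficients $\omega_0,\omega_\varepsilon$ and $\omega\in\mathbb R^K$, a *lift* consists of
$$Y(t)=\int_{-\infty}^te^{-A(t-s)}b\,dB(s),\qquad \hat B(t)=\omega_0B(t)+\omega_\varepsilon t\varepsilon+\omega^\top\big(Y(t)-Y(0)\big).$$
Its *error* is $\mathcal E=\int_0^1\mathbb E\big(B_H(t)-\hat B(t)\big)^2dt$. Its *transfer function* is
$$m(z)=\omega_0+z\,\omega^\top(z+A)^{-1}b.$$
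We write $\hat B^\circ$ for $\hat B$ without the term $\omega_\varepsilon t\varepsilon$.

The ε-MA-fBM is the case $A=\operatorname{diag}(\gamma_1,\dots,\gamma_K)$, $b=(1,\dots,1)^\top$. We assume that $b,Ab,A^2b,\dots$ span $\mathbb R^K$. This loses nothing, since $Y$ takes values in their span.

**Forward process.** Let $\Phi(t)=\exp\int_0^t\mu$ and $q=g/\Phi$. The equation $dX=\mu X\,dt+g\,d\hat B$ has the solution
$$X(t)=\Phi(t)\Big(X_0+\int_0^tq\,d\hat B\Big).$$
The data $X_0\sim p_0$ are independent of the noise, and each data coordinate receives an independent copy of the noise. Let $X_H$ be the solution driven by $B_H$. We assume throughout:

**A1.** $q(t)=q_0+t^\nu\varphi(t)$, where $\nu\in(0,1]$, $\varphi\in C^\infty([0,1])$ and $\varphi(0)\ne0$.

The variance preserving (VP) schedule of GFI has $q_0>0$ and $\nu=1$. For its flow matching (FM) schedule we apply the terminal offset $\delta>0$ to $q$ as well as to $\mu$, so that $q(t)=c_Ht^{1-H}(1+\delta-t)^{-H-1}$ is bounded. Then $q_0=0$ and $\nu=1-H$.

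Constants $C$ never depend on the lift. Convergence of the forward process, left open in Anonymous (2027), follows from Section A.

**Proposition 1 (Forward convergence).** *Every lift satisfies $\sup_{t\le1}\mathbb E|X(t)-X_H(t)|^2\le C\mathcal E$.*

**Residual variance.** The terminal state of GFI is $Z(1)=(X(1),Y(1),B(1),\varepsilon)$. Its *residual variance* is
$$v=\operatorname{Var}\Big(\int_0^1q\,d\hat B\ \Big|\ Y(1),B(1),\varepsilon\Big).$$
Subtracting the corresponding conditional mean from $X(1)/\Phi(1)$ gives the rescaled network input
$$U=X_0+\sqrt v\,\xi,$$
where $\xi$ is standard normal and independent of $X_0$ and the auxiliary variables. Thus $U$ contains everything $Z(1)$ knows about $X_0$.

The prior of GFI is the law of $Z(1)$ for $X_0=0$. The mean KL divergence of the law of $Z(1)$ given $X_0$ from this prior is
$$\mathcal L_{\rm prior}=\frac{\mathbb E|X_0|^2}{2v}.$$

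## 4 Trading forgetting for accuracy

The proofs for this section are in Sections B–D. Put
$$(\sigma_1,\sigma_2,\sigma_3)=\big(H+\nu,\,H,\,\tfrac12\big),\qquad(\vartheta_1,\vartheta_2,\vartheta_3)=\tfrac\pi2(\alpha-\nu,\,\alpha,\,0),$$
$$M_{jk}=\frac{\cos(\vartheta_j-\vartheta_k)}{\sigma_j+\sigma_k},\qquad \Lambda=\frac{a^2\,\Gamma(1+\nu)^2\varphi(0)^2}{\pi}\cdot\frac{\det M}{M_{22}M_{33}-M_{23}^2}.$$
The matrix $M$ is positive definite (Section C), so $\Lambda>0$.

**Theorem 1 (Sharp trade-off).** *Let $v_{\max}(\mathcal E)$ be the supremum of $v$ over all lifts, of any dimension, with error at most $\mathcal E$. As $\mathcal E\to0$,*
$$v_{\max}(\mathcal E)\sim\Lambda\left(\frac{2\pi}{\log(1/\mathcal E)}\right)^{2H+2\nu}.\tag{1}$$
*Let $v^\circ_{\max}$ be the corresponding supremum when $\omega_\varepsilon=0$ and one conditions on $Y(1)$ alone. If $q_0\neq0$, then*
$$v^\circ_{\max}(\mathcal E)\sim\frac{a^2q_0^2}{2\pi H}\left(\frac{2\pi}{\log(1/\mathcal E)}\right)^{2H}.\tag{2}$$

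The proof shows that accuracy forces $Y(1)$ to record the injected noise up to the frequency $\log(1/\mathcal E)/2\pi$. What stays hidden is the high-frequency tail of the singularity at $t=0$, where noising begins. When $q_0\ne0$, the terminal value $\varepsilon$ has the same leading singularity and reveals it. This explains the different exponents in (1) and (2).

**Theorem 2 (Geometric grids).** *Fix $c_1,c_2>0$. Take ε-MA-fBM with $L^2$-optimal coefficients and $K$ geometrically spaced rates from $e^{-c_1\sqrt K}$ to $e^{c_2\sqrt K}$. Its error $\mathcal E_K$ tends to zero, and*
$$v_K\sim\Lambda\left(\frac{(c_1+c_2)^2}{\pi^2K}\right)^{H+\nu}.$$
*For $c_1=\pi\sqrt{H/(1-H)}$ and $c_2=\pi\sqrt{(1-H)/H}$,*
$$v_K\sim\Lambda\,\big(H(1-H)K\big)^{-H-\nu}\sim v_{\max}(\mathcal E_K).$$

This $c_1$ gives the lower endpoint in Eq. (16) of Anonymous (2027). That equation prints the same expression for both endpoints, and we take the $c_2$ that balances the two truncation errors.

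Hence $\mathcal L_{\rm prior}$ grows like $K^{1+H}$ for VP and like $K$ for FM. No other choice of rates does asymptotically better at the same accuracy.

The reverse dynamics with the exact score map an initial state with input $U=u$ to a draw $\hat X$ from the posterior, which is proportional to $e^{-|x-u|^2/2v}p_0(dx)$.

**Corollary 1 (Collapse).** *Consider lifts with $\mathcal E\to0$ and $v>0$, started from any priors under which the laws of $U$ are tight. Then*
$$|\hat X-U|-\operatorname{dist}(U,\operatorname{supp}p_0)\to0\quad\text{in probability}.$$
*Under the prior of GFI, $|\hat X|\to\min\{|x|:x\in\operatorname{supp}p_0\}$ in probability.*

If a training set has a unique image of least norm, the limiting sampler returns only that image.

## 5 Generative modeling with reflected coefficients

The error $\mathcal E$ compares $\hat B$ with one particular fBM, the one built causally from $B$. A generative model only needs the law of its driver, and we now use this freedom. The proofs are in Section E.

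**Definition 2 (Reflection).** Given a lift, let
$$\Theta(z)=\frac{\det(A-z)}{\det(A+z)},\qquad \check m(z)=m(-z)\,\Theta(z).$$
The *reflected driver* is the process $\check B(t)=\check\omega_0B(t)+\check\omega^\top(Y(t)-Y(0))$ with transfer function $\check m$. For ε-MA-fBM its coefficients are
$$\check\omega_0=\omega_0,\qquad\check\omega_k=-2\,m(\gamma_k)\prod_{j\ne k}\frac{\gamma_j+\gamma_k}{\gamma_j-\gamma_k}.\tag{3}$$

With this driver, $(X,Y)$ solves a linear SDE, so it can be reversed as before. Define
$$I^\alpha q(s)=\frac{q(0)s^\alpha+\int_0^s(s-r)^\alpha\,dq(r)}{\Gamma(\alpha+1)},\qquad v_*(t)=a^2\int_0^t(I^\alpha q)^2\,ds>0.$$

**Theorem 3 (Reflection restores forgetting).** *For every lift with error $\mathcal E$:*

1. *The driver $\check B$ has the same law as $\hat B^\circ$. It approximates an fBM $\check B_H$ with error at most $C\mathcal E$.*
2. *The variance $\check v(t)=\operatorname{Var}\big(\int_0^tq\,d\check B\mid Y(t)\big)$ satisfies*
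$$\sup_{t\le1}\big|\sqrt{\check v(t)}-\sqrt{v_*(t)}\big|\le C\sqrt{\mathcal E}.$$
3. *The terminal value may be kept. Put $\check\varepsilon=\check B_H(1)$, add $\omega_\varepsilon t\check\varepsilon$ to the driver, and append $\check\varepsilon$ and its prediction from the past of $B$ to the state. The terminal residual standard deviation is then within $C\sqrt{\mathcal E}$ of $a\min_{c\in\mathbb R}\|I^\alpha(q-c)\|_{L^2(0,1)}>0$.*

For $\omega_\varepsilon=0$, the original and reflected models have the same process $Y$ and the same law of $X$. Yet as $\mathcal E\to0$, the prior loss of the first diverges and that of the second tends to $\mathbb E|X_0|^2/(2v_*(1))$.

**Proposition 2 (Optimality).** *Let $B_n$ be continuous centered Gaussian processes on $[0,\infty)$ whose covariances converge locally uniformly to that of $B_H$. Let $S_n$ be jointly Gaussian with $B_n$. Suppose the increments of $B_n$ before and after $t\le1$ are conditionally independent given $S_n$. Then*
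$$\limsup_n\operatorname{Var}\Big(\int_0^tq\,dB_n\ \Big|\ S_n\Big)\le v_*(t).$$

This covers every time-homogeneous linear approximation, with any number of driving Brownian motions. For VP, $v_*(1)\sim2\pi(1-H)\int_0^1(I^{1/2}q)^2$ as $H\to1$. So even the best limit has a prior loss of order $1/(1-H)$ as the driving paths become straight.

## 6 Conclusion

Under the $L^2$ criterion of GFI, an accurate approximation necessarily retains its data, at the sharp rate (1). Reflecting the coefficients keeps the accuracy and prevents the divergence of the prior loss.

**Limitations and future work.** Theorems 1 and 2 are asymptotic, concern Type I fBM, and hold for fixed $H$. They do not predict image quality for the values $K\le10$ used by Anonymous (2027). Their Table 10 shows the FD-DINOv2 score of the VP model worsening from 316.65 at $K=4$ to 569.76 at $K=10$, but we do not claim to have identified the cause. We ran no experiments. The coefficients (3) can be large, and their numerical conditioning remains to be studied.

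# Appendix

## A Symbols and the forward process

The *symbol* of a real Wiener integral $\int k(1-s)\,dB(s)$ is $F(z)=\int k(u)e^{-zu}du$ for $z\in i\mathbb R$. It satisfies $\overline{F(z)}=F(-z)$, and covariances are the inner products
$$\langle F,G\rangle=\frac1{2\pi}\int F(iy)\overline{G(iy)}\,dy.$$
Kernels supported on $u>0$ give the Hardy space $\mathcal H^2$ of the right half-plane, with orthogonal projection $P_+$. Its rational elements are dense, and Cauchy–Schwarz gives
$$|\psi(z)|\le\|\psi\|\,(2\operatorname{Re}z)^{-1/2},\qquad\psi\in\mathcal H^2.\tag{4}$$

All powers use the principal branch. For $f$ of bounded variation, put $Q_f(z)=\int_0^1f(s)e^{-z(1-s)}ds$. The symbols of $Y(1)$, $\int_0^1f\,dB_H$ and $\int_0^1f\,d\hat B^\circ$ are, respectively,
$$(z+A)^{-1}b,\qquad az^{-\alpha}Q_f,\qquad mQ_f.$$
For indicators this is a direct computation, and general $f$ follows by superposition.

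Let $\chi(z)=\det(A+z)$. The coordinates of $(z+A)^{-1}b$ are linearly independent, so they span $\{\rho/\chi:\deg\rho<K\}$. The function $\Theta=\chi(-z)/\chi(z)$ is a Blaschke product of degree $K$ and is real on the real axis. The span is orthogonal to $\Theta\mathcal H^2$, which has codimension $K$, and hence equals $\mathcal H^2\ominus\Theta\mathcal H^2$. Therefore variables $N,N'$ with symbols $F,F'\in\mathcal H^2$ satisfy
$$\operatorname{Cov}(N,N'\mid Y(1))=\langle\Pi F,\Pi F'\rangle,\qquad\Pi F:=P_+(\overline\Theta F).\tag{5}$$

The possible transfer functions are exactly $m=\rho/\chi$ with $\rho$ a real polynomial of degree at most $K$. So $m(-z)\Theta(z)=\rho(-z)/\chi(z)$ is again a transfer function. In particular it is bounded and holomorphic in the right half-plane.

Set
$$D(z)=az^{-\alpha}-m(z),\qquad\Delta=\|D/(1+z)\|.$$

**Lemma 1.** *The error $\mathcal E^\circ$ of $\hat B^\circ$ satisfies $\Delta^2/C\le\mathcal E^\circ\le C\Delta^2$. Moreover,*
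$$|\omega_\varepsilon|+\Delta+\sup_{t\le1}\Big\|\int_0^tq\,d(B_H-\hat B)\Big\|_{L^2(\mathbb P)}\le C\sqrt{\mathcal E}.$$

*Proof.* We have $\mathcal E^\circ=\frac1{2\pi}\int|D(iy)|^2w(y)\,dy$ with $w(y)=2y^{-2}(1-\sin y/y)$. This weight is comparable to $(1+y^2)^{-1}$, which gives the first claim.

Given the past of $B$ at time $t$, the variable $B_H(t)-\hat B(t)$ has variance $c\,\omega_\varepsilon^2t^2(1-t)^{2H}$ with $c=c(H)>0$. Thus $\omega_\varepsilon^2\le C\mathcal E$, and the triangle inequality gives $\mathcal E^\circ\le C\mathcal E$.

Finally, $|Q_{q\mathbf 1_{[0,t]}}(z)|\le C/|1+z|$ on $i\mathbb R$, uniformly in $t$, because $q$ has bounded variation. The last term is therefore at most $C(\Delta+|\omega_\varepsilon|)$. ∎

Multiplying by $\Phi$ proves Proposition 1.

## B Accuracy forces a small Blaschke product

**Lemma 2.** *For $\operatorname{Re}z\ge0$ and $r=|z|>0$,*
$$|\Theta(z)|\le\big(C\Delta\,(r+1/r)^2\big)^{\operatorname{Re}z/(\pi r)}.$$

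*Proof.* Consider
$$J=\frac1{2\pi i}\int_{i\mathbb R}D(-z)\,\frac{\Theta(z)^2}{(1+z)^2}\,dz.$$
Cauchy–Schwarz gives $|J|\le\Delta$. The term with $m(-z)$ contributes zero, by closing the contour to the right. For the term with $(-z)^{-\alpha}$, fold the contour onto the two sides of the positive axis. This gives
$$J=\frac{a\sin\pi\alpha}{\pi}\int_0^\infty\frac{\Theta(x)^2\,x^{-\alpha}}{(1+x)^2}\,dx.$$
Since $\alpha\neq0$, the last integral, whose integrand is nonnegative, is at most $C\Delta$.

Let $z=re^{i\theta}$ with $\pi/6\le\theta<\pi/2$. The harmonic measure of the first quadrant at $z$ gives the positive axis mass $\lambda=1-2\theta/\pi$. Its density there is
$$\frac{2xr^2\sin2\theta}{\pi|x^2-z^2|^2}\le\frac{4\lambda r^2x}{x^4+r^4}\le C\lambda\,(r+1/r)^2\frac{x^{-\alpha}}{(1+x)^2}.$$
The first inequality uses $\sin2\theta\le\pi\lambda$ and $\cos2\theta\le\frac12$. For the second, substitute $x=rs$, use $1+rs\le(1+r)(1+s)$, and note that $s^{1+\alpha}(1+s)^2/(1+s^4)$ is bounded.

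The function $\log|\Theta|$ is subharmonic, nonpositive, and zero on $i\mathbb R$. Poisson's inequality followed by Jensen's inequality yields
$$|\Theta(z)|\le\big(C\Delta(r+1/r)^2\big)^{\lambda/2}.$$
The same holds at $\bar z$.

On the rays $\theta=\pm\pi/6$ the exponent is $1/3$. Apply the maximum principle to $\Theta^3z^2(1+z)^{-4}$ between these rays. Since $|z|^2|1+z|^{-4}$ is comparable to $(r+1/r)^{-2}$, the bound with exponent $1/3$ holds throughout that sector.

Both $\lambda/2$ and $1/3$ are at least $\cos\theta/\pi$. As $|\Theta|\le1$, the claim follows. ∎

Say that a sequence of products $\Theta$ *resolves* a sequence $\Omega\to\infty$ if, for every $\eta>0$ and $\ell\in\mathbb N$, eventually
$$|\Theta(z)|\le\exp\Big(-(1-\eta)\,\Omega\,\frac{\operatorname{Re}z}{|z|}\Big)\qquad\text{for }\operatorname{Re}z\ge0,\ \ \Omega^{-\ell}\le|z|\le\Omega^\ell.\tag{6}$$
By Lemmas 1 and 2, any lifts with errors at most $\mathcal E\to0$ resolve $\Omega=\log(1/\mathcal E)/2\pi$.

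## C The upper bound

Put
$$N_1=\int_0^1(q-q_0)\,dB_H,\qquad N_2=\varepsilon,\qquad N_3=B(1),$$
with symbols $F_1,F_2,F_3$. Since $\int_0^1q\,dB_H=N_1+q_0N_2$, Lemma 1 gives
$$\sqrt v=\operatorname{Var}(N_1\mid Y(1),N_2,N_3)^{1/2}+O(\sqrt{\mathcal E}).\tag{7}$$

For $j=1,2,3$, let $(\alpha_j,\nu_j,\kappa_j)$ be, respectively,
$$\big(\alpha,\ \nu,\ a\Gamma(1+\nu)\varphi(0)\big),\qquad(\alpha,0,a),\qquad(0,0,1).$$
Thus $\sigma_j=\alpha_j+\nu_j+\frac12$. We have $F_j(-z)=(-z)^{-\alpha_j}G_j(z)$, where $G_j$ is entire and $|G_j(x)|\le Ce^x$ for $x\ge0$. Uniformly for $\operatorname{Re}z\ge0$ and $|z|\ge1$,
$$G_j(z)=L_j(z)+e^z\big(\kappa_jz^{-1-\nu_j}+O(|z|^{-2-\nu_j})\big),\tag{8}$$
where $L_j$ is a linear combination of $z^{-1}$ and $z^{-2}$.

For $j=2,3$, this is immediate from $Q_1(-z)=(e^z-1)/z$. For $j=1$, split $s^\nu\varphi(s)$ into $\varphi(0)s^\nu$, $\varphi'(0)s^{1+\nu}$, and $s^{2+\nu}$ times a smooth function. Integrate the last part by parts three times. For the powers $s^p$, where $0<p\le2$, write $\int_0^1=\int_0^\infty-\int_1^\infty$ and integrate the tail by parts three times:
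$$\int_0^1s^pe^{-zs}ds=\Gamma(1+p)z^{-1-p}-e^{-z}(z^{-1}+pz^{-2})+O(|z|^{-3}).$$
This holds for $\operatorname{Re}z>0$, and by continuity on the axis. Adding the three parts gives (8).

Define the high-frequency tails on $i\mathbb R$ by
$$T_j^R(-z)=\kappa_j(-z)^{-\alpha_j}z^{-1-\nu_j}e^z\,\mathbf 1_{|z|>R}.$$
For $y>R$ we have $T_j^R(-iy)=-ie^{iy}\kappa_je^{i\vartheta_j}y^{-\sigma_j-1/2}$. Hence
$$\langle T_j^R,T_k^R\rangle=\frac{\kappa_j\kappa_k}{\pi}\,M_{jk}\,R^{-\sigma_j-\sigma_k}.\tag{9}$$
The $\sigma_j$ are distinct unless $\nu=-\alpha$. In that case $\sigma_1=\sigma_3$, but $\vartheta_1-\vartheta_3=\pi\alpha\notin\pi\mathbb Z$. So the tails are linearly independent over $\mathbb R$, and $M$ is positive definite.

**Lemma 3.** *If $\Theta$ resolves $\Omega$ and $R=\lambda\Omega$ with fixed $\lambda\in(0,1)$, then*
$$\|\Pi(F_j-T_j^R)\|=O(R^{-\sigma_j-1/2}).$$

*Proof.* By duality, it suffices to bound
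$$\int_{i\mathbb R}\Theta(z)\psi(z)\,\big(F_j-T_j^R\big)(-z)\,dz$$
uniformly over rational $\psi\in\mathcal H^2$ of norm one. On $|z|>R$, the $O$-term in (8) contributes $O(R^{-\sigma_j-1})$ by Cauchy–Schwarz. What remains is the integral of $\Theta\psi(-z)^{-\alpha_j}$ against $G_j$ on $|z|<R$ and against $L_j$ on $|z|>R$.

We treat the upper half-axis, as the lower one is identical. Apply Cauchy's theorem in the first quadrant, separately inside and outside the circle $|z|=R$. The integral becomes the sum of three integrals of $\Theta\psi(-z)^{-\alpha_j}$: against $G_j-L_j$ on the quarter circle, against $G_j$ on $[0,R]$, and against $L_j$ on $[R,\infty)$.

Choose $\eta$ in (6) with $(1-\eta)/\lambda=1+\eta_1>1$. On the quarter circle, (4), (6) and (8) bound the integrand by
$$CR^{-\sigma_j-1/2}\,e^{-\eta_1x}x^{-1/2},\qquad x=\operatorname{Re}z.$$
At arc length $s$ from $iR$ we have $x\ge2s/\pi$. The arc therefore contributes $O(R^{-\sigma_j-1/2})$.

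On the real axis, $|\Theta|\le e^{-(1+\eta_1)R}$ in $[\Omega^{-\ell},\Omega^\ell]$, and $|\Theta|\le1$ elsewhere. By (4), the two real integrals are at most
$$C\int_0^Rx^{-\alpha_j-1/2}e^x|\Theta|\,dx+C\int_R^\infty x^{-\alpha_j-3/2}|\Theta|\,dx\le C\big(Re^{-\eta_1R}+\Omega^{-\ell(1/2-|\alpha|)}\big).$$
Take $\ell$ large. ∎

*Proof of the upper bounds in Theorem 1.* Take any sequence of lifts with errors at most $\mathcal E\to0$. Put $\Omega=\log(1/\mathcal E)/2\pi$ and $R=\lambda\Omega$ with $\lambda<1$.

Choose real $x_2,x_3$ minimizing $\|T_1^R-x_2T_2^R-x_3T_3^R\|$. By (9), $x_j=O(R^{\sigma_j-\sigma_1})$ and the minimum is $\sqrt\Lambda R^{-\sigma_1}$. Since $\Pi$ is a contraction, (5), (7) and Lemma 3 give
$$\sqrt v\le\|\Pi(F_1-x_2F_2-x_3F_3)\|+C\sqrt{\mathcal E}\le\sqrt\Lambda\,R^{-\sigma_1}+O(R^{-\sigma_1-1/2}).$$
Letting $\lambda\uparrow1$ proves the upper bound in (1).

For (2), apply Lemma 3 to $F_1+q_0F_2$. Since $\sigma_1>\sigma_2$, the leading term of the variance bound is $q_0^2\|T_2^R\|^2=a^2q_0^2R^{-2H}/(2\pi H)$. ∎

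## D Geometric grids attain the bound

In Lemmas 4 and 5, the rates are $\gamma_k=\gamma_1e^{(k-1)h}$ for $1\le k\le K$, and $\Omega=\pi/h\ge1$.

**Lemma 4.** *Suppose $\Omega\to\infty$, $\gamma_1\le e^{-c\Omega}$ and $\gamma_K\ge e^{c\Omega}$ for a fixed $c>0$. Then*
$$\Omega^{\sigma_j+\sigma_k}\operatorname{Cov}(N_j,N_k\mid Y(1))\to\kappa_j\kappa_kM_{jk}/\pi.$$

*Proof.* With $x=\operatorname{Re}z\ge0$ and $r=|z|$,
$$-\log\Big|\frac{\gamma-z}{\gamma+z}\Big|=\operatorname{artanh}\Big(\frac xr\operatorname{sech}\log\frac\gamma r\Big).$$
Put $S(r)=\sum_k\operatorname{sech}\log(\gamma_k/r)$. Since $s\le\operatorname{artanh}s\le s/(1-s^2)$,
$$\frac xrS(r)\le-\log|\Theta(z)|\le\frac{(x/r)\,S(r)}{1-x^2/r^2}.\tag{10}$$
The function $\operatorname{sech}$ has integral $\pi$ and total variation $2$. Comparing the sum with an integral gives $S(r)\le\Omega+2$ for all $r$. It also gives $S(r)=(1-o(1))\Omega$ uniformly on $[\Omega^{-\ell},\Omega^\ell]$. So $\Theta$ resolves $\Omega$.

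Next let $R=\lambda'\Omega$ with fixed $\lambda'>1$. We claim that
$$\|(1-P_+)(\overline\Theta T_j^R)\|=O(R^{-\sigma_j-1/2}).\tag{11}$$
The complement of $\mathcal H^2$ consists of the complex conjugates of its elements. So it suffices to bound $\int_{i\mathbb R}T_j^R\psi/\Theta\,dz$ for rational $\psi\in\mathcal H^2$ of norm one.

On $[iR,i\infty)$, the function $T_j^R$ is a constant multiple of $z^{-\sigma_j-1/2}e^{-z}$. Rotate this half-line about $iR$ into the right half-plane, through a fixed angle $\theta_0>0$ with $\lambda'\cos^2\theta_0>1$. In the swept wedge, $r\ge R$ and $x/r\le\sin\theta_0$. By (10), for large $\Omega$ we have $|e^{-z}/\Theta(z)|\le e^{-\eta_1x}$ there, with a fixed $\eta_1>0$. By (4), the integral along the rotated ray is at most
$$CR^{-\sigma_j-1/2}\int_0^\infty e^{-\eta_1x}x^{-1/2}dx.$$
The lower half-line is symmetric, which proves (11).

For $\lambda<1<\lambda'$, Lemma 3, (11) and (9) now give
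$$\|\Pi F_j-\overline\Theta T_j^\Omega\|\le2\|T_j^{\lambda\Omega}-T_j^{\lambda'\Omega}\|+O(\Omega^{-\sigma_j-1/2})=\Big(C_j\sqrt{\lambda^{-2\sigma_j}-\lambda'^{-2\sigma_j}}+o(1)\Big)\Omega^{-\sigma_j},$$
where $C_j$ does not depend on $\lambda,\lambda'$. Letting $\lambda,\lambda'\to1$ shows that the left side is $o(\Omega^{-\sigma_j})$. Now apply (5) and (9). ∎

**Lemma 5.** *For every $\tau\in(0,\pi/2)$ there are coefficients with $\omega_\varepsilon=0$ and error at most*
$$C_\tau\big(e^{-4\tau\Omega}+\gamma_1^{2-2H}+\gamma_K^{-2H}\big).$$

*Proof.* Euler's beta integral, continued analytically to $|\alpha|<1$, gives
$$z^{-\alpha}=1+\frac{\sin\pi\alpha}\pi\int_{\mathbb R}f_z(s)\,ds,\qquad f_z(s)=\frac{(1-z)\,e^{(1-\alpha)s}}{(z+e^s)(1+e^s)}.$$
Take
$$m(z)=a+\frac{a\sin\pi\alpha}{\pi}\,h\sum_{k=1}^Kf_z(\log\gamma_k),$$
which is a transfer function for this grid.

We use Trefethen & Weideman (2014, Theorem 5.1). Suppose $f$ is analytic in $|\operatorname{Im}s|<\tau$, tends to zero uniformly there, and has $L^1$ norm at most $W$ on each horizontal line. Then the infinite trapezoidal rule of mesh $h$ has error at most $2W/(e^{2\pi\tau/h}-1)$.

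For $z\in i\mathbb R$ with $r=|z|>0$, we have $|z+e^s|\ge c_\tau(r+|e^s|)$ and $|1+e^s|\ge c_\tau(1+|e^s|)$ in the strip. We can therefore take
$$W=C_\tau(1+r)\int_0^\infty\frac{x^{-\alpha}\,dx}{(r+x)(1+x)}\le C'_\tau(1+r^{-\alpha}).$$
Since $|\alpha|<\frac12$, the quadrature error contributes at most $C_\tau e^{-2\tau\Omega}$ to $\Delta$.

For an omitted node $\gamma$,
$$\Big\|\frac{f_z(\log\gamma)}{1+z}\Big\|=\frac{\gamma^{1-H}}{\sqrt2\,(1+\gamma)}.$$
Summed with weight $h$, the omitted nodes contribute at most $C(\gamma_1^{1-H}+\gamma_K^{-H})$. Lemma 1 finishes the proof. ∎

*Proof of the lower bounds in Theorem 1.* Fix $\eta>0$ and put $\Omega=(1+\eta)\log(1/\mathcal E)/2\pi$. Choose a grid of mesh $\pi/\Omega$ with $\gamma_1\le e^{-\pi\Omega/(1-H)}$ and $\gamma_K\ge e^{\pi\Omega/H}$. Choose $\tau<\pi/2$ with $4\tau(1+\eta)>2\pi$.

For small $\mathcal E$, Lemma 5 provides a lift with error at most $\mathcal E$. Taking a Schur complement in Lemma 4 and using (7) gives $v\sim\Lambda\Omega^{-2\sigma_1}$. In the same way, the variance given $Y(1)$ alone is asymptotic to $a^2q_0^2\Omega^{-2H}/(2\pi H)$ when $q_0\ne0$. Let $\eta\downarrow0$. ∎

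*Proof of Theorem 2.* Here $\Omega\sim\pi\sqrt K/(c_1+c_2)$. The optimal coefficients do at least as well as those of Lemma 5, so $\mathcal E_K$ is exponentially small in $\Omega$. Lemma 4 and (7) give $v_K\sim\Lambda\Omega^{-2\sigma_1}$.

For the balanced endpoints, $\Omega\sim\sqrt{H(1-H)K}$ and Lemma 5 gives $\mathcal E_K\le e^{-(2\pi-o(1))\Omega}$. Theorem 1 then yields $v_K\le v_{\max}(\mathcal E_K)\le(1+o(1))v_K$. ∎

*Proof of Corollary 1.* Write $d(u)=\operatorname{dist}(u,\operatorname{supp}p_0)$. Fix $\eta>0$ and a compact set of values $u$. On this set, $p_0\{x:|x-u|<d(u)+\eta\}\ge c>0$, as one sees by passing to a finite $\eta/3$-net.

The posterior mass of $\{|x-u|\ge d(u)+2\eta\}$ is therefore at most $c^{-1}e^{-3\eta^2/2v}$. This tends to zero by Theorem 1, and tightness gives the first claim. Under the prior of GFI, $U\sim\mathcal N(0,vI)$ tends to zero, which gives the second. ∎

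## E Reflected coefficients

Section A shows that $\check m$ is a transfer function. Comparing values at $0$ and residues at $-\gamma_k$ gives (3).

*Proof of Theorem 3.* (1) On $i\mathbb R$ we have $|\check m|=|m|$, so $\check B$ and $\hat B^\circ$ have the same covariance. Define $\check B_H(t)$ by the symbol $a\Theta(z)(-z)^{-\alpha}Q_{\mathbf 1_{[0,t]}}(z)$. For the same reason it is an fBM. The difference $\check B_H-\check B$ has transfer function $\Theta(z)D(-z)$, so its error is $\mathcal E^\circ\le C\mathcal E$.

(2) Measure lags from $t$ instead of $1$, and put $Q^t(z)=\int_0^tq(s)e^{-z(t-s)}ds$. In (5) the Blaschke product cancels:
$$\sqrt{\check v(t)}=\|P_+(\overline\Theta\,\check m\,Q^t)\|=\|P_+(m(-z)Q^t)\|.$$
Replacing $m(-z)$ by $a(-z)^{-\alpha}$ changes this by at most $C\Delta$.

It remains to identify $\|P_+((-z)^{-\alpha}Q^t)\|$. If $q$ is replaced by $\mathbf 1_{[r,t]}$, the kernel of $(-z)^{-\alpha}Q^t$ at lag $u=t-s$ is
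$$\frac{(s-r)_+^\alpha-(s-t)_+^\alpha}{\Gamma(\alpha+1)}.$$
The projection $P_+$ keeps the part $s<t$. Integrating over $r$ against $q(0)\delta_0+dq$ gives the kernel $I^\alpha q(s)\mathbf 1_{(0,t)}(s)$. Hence
$$\|P_+(a(-z)^{-\alpha}Q^t)\|^2=v_*(t).\tag{12}$$

(3) The added term in the driver is a function of the auxiliary variables. The difference between $\check\varepsilon$ and its prediction at time $1$ is independent of the past of $B$. So it suffices to condition $\int_0^1q\,d\check B$ on $Y(1)$ and that prediction.

Since $\Pi P_+=\Pi$, the operator $\Pi$ maps the symbol of the prediction to $P_+(a(-z)^{-\alpha}Q_1)$, whose kernel is $aI^\alpha1$. The estimate now follows as in (2). The minimum is positive because $q$ is not constant and $I^\alpha$ is injective. ∎

*Proof of Proposition 2.* Let $V$ be a finite linear combination of increments of $B_H$ after $t$, and let $V_n$ be the same combination for $B_n$. Conditional independence gives
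$$\operatorname{Var}\Big(\int_0^tq\,dB_n\,\Big|\,S_n\Big)=\operatorname{Var}\Big(\int_0^tq\,dB_n\,\Big|\,S_n,V_n\Big)\le\mathbb E\Big(\int_0^tq\,dB_n-V_n\Big)^2.$$
The right side tends to $\mathbb E(\int_0^tq\,dB_H-V)^2$. It remains to show that the infimum of this quantity over $V$ is $v_*(t)$.

Covariances are unchanged if $z^{-\alpha}$ is replaced by $(-z)^{-\alpha}$ in all symbols. With lags measured from $t$, the integral then has symbol $a(-z)^{-\alpha}Q^t$. The future increments have symbols $a(-z)^{-\alpha}(e^{zs}-1)/z$ for $s>0$.

After the substitution $z\mapsto-z$, the latter span a closed subspace of $\mathcal H^2$ that is invariant under multiplication by $e^{-zs}$, $s>0$. Averaging against $e^{-s}ds$ shows that it contains the outer function $z^{-\alpha}/(1+z)$. By the Beurling–Lax theorem (Lax, 1959), such an invariant subspace is all of $\mathcal H^2$.

The future increments therefore span $(\mathcal H^2)^\perp$. The infimum equals $\|P_+(a(-z)^{-\alpha}Q^t)\|^2$, which is $v_*(t)$ by (12). ∎
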